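\documentclass[11pt,reqno]{amsart}
\usepackage[width=150mm,height=220mm,centering]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\def\rmd{\mathrm d}
\def\bbR{\mathbb R}
\def\bbZ{\mathbb Z}
\def\bbC{\mathbb C}
\def\bbQ{\mathbb Q}
\def\dbar{\bar\partial}
\def\jz{\langle z\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Critical Sampling on Lines for Gabor Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider Gabor phase retrieval on $L^2(\bbR)$ from copies of
$a\bbZ^{1/2}$ placed on finitely many lines. For two lines whose angle is an
irrational multiple of $\pi$, Chen, Lu and Sun proved uniqueness for $a<1$, and
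nonuniqueness above a larger bound that depends on the angle. We show that
uniqueness fails for every $a\ge1$ and every angle, even for Schwartz signals,
and even if one of the two lines is measured completely. This completes the
classification of power samples on two intersecting lines. The same threshold
holds for three concurrent lines that span an angle strictly between $\pi/4$ and
$\pi/2$ and divide it in an irrational ratio. On three parallel lines,
uniqueness fails for all $a>\sqrt{3/2}$, whatever the positions of the lines and
of the samples on them; we do not know whether this constant is optimal. The
counterexamples are obtained by a fixed point argument from lacunary series that
are almost invariant under the reflections in the lines.
\end{abstract}

\maketitle

\section{Introduction and main results}

We ask how sparsely the Gabor magnitude of a signal can be sampled along a few
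lines without losing the signal. Our main result answers this for power samples
on two intersecting lines. Such samples determine every signal only if each
line, taken alone, is sampled densely enough to determine the magnitude on that
line. Extra information on one line never compensates for a deficit on the
other.

With $\varphi(x)=e^{-\pi x^2}$, the Gabor transform of $f\in L^2(\bbR)$ is
\[
 V_\varphi f(t,\omega)=\int_\bbR f(x)\varphi(x-t)e^{-2\pi ix\omega}\,\rmd x .
\]
We identify $(t,\omega)$ with $z=\omega+it$. A set $\Lambda\subset\bbC$
\emph{does Gabor phase retrieval} if any two functions in $L^2(\bbR)$ whose
Gabor transforms have the same modulus on $\Lambda$ differ by a unimodular
constant factor. Put $\bbZ^\nu=\{\pm n^\nu:n=0,1,2,\ldots\}$ for $\nu>0$. We
call $z_0+e^{i\theta}a\bbZ^{1/2}$ a \emph{square-root set of scale $a$} on the
line $z_0+e^{i\theta}\bbR$, with centre $z_0$.

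No lattice does Gabor phase retrieval \cite{AW}, while fine square-root lattices
\cite{GL} and certain uniformly discrete sets \cite{DGLT} do. Among unions of
complete lines, two intersecting lines suffice if their angle is an irrational
multiple of $\pi$ \cite{Jaming}, and parallel lines suffice if they do not belong
to an equidistant family \cite{Wellershoff,Liehr}.

In \cite{CLS}, Chen, Lu and Sun classified the power lattices
$a\bbZ^\nu\times b\bbZ^\nu$ and also discretized these line configurations. Take
two lines at an angle $\vartheta\notin\pi\bbQ$, each carrying a square-root set
of scale $a$ centred at the intersection. By \cite[Theorem~3.1]{CLS}, uniqueness
holds if $a<1$ and fails if
\[
 a^2>\frac1{\max\{|\cos\vartheta|,\,|\sin\vartheta|,\,|\sin2\vartheta|\}} .
\]
For every such angle, an interval of scales beginning at $1$ is left open. The
proof of uniqueness treats the two lines separately, so one might hope to gain by
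using them together. Our first theorem shows that there is nothing to gain.

\begin{theorem}\label{thm:two}
Let $\ell_1,\ell_2$ be intersecting lines, and let $\Gamma$ be a square-root set
of scale $a\ge1$ on $\ell_2$, with any centre. Then there are linearly
independent Schwartz functions $f_1,f_2$ such that
\[
 |V_\varphi f_1|=|V_\varphi f_2|\quad\text{on }\ell_1\cup\Gamma .
\]
\end{theorem}

The whole of $\ell_1$ is measured here, and the critical scale $a=1$ is included.
At that scale, lines therefore behave differently from the lattice
$a\bbZ^{1/2}\times a\bbZ^{1/2}$, which does Gabor phase retrieval exactly when
$a\le1$ \cite[Corollary~1.2]{CLS}. We obtain the following classification.

\begin{corollary}\label{cor:two}
Let $\Gamma_j=z_j+e^{i\theta_j}a_j\bbZ^{\nu_j}$, $j=1,2$, where $z_j\in\bbC$,
$a_j,\nu_j>0$ and $\theta_1-\theta_2\notin\pi\bbZ$. Then $\Gamma_1\cup\Gamma_2$
does Gabor phase retrieval if and only if $\theta_1-\theta_2\notin\pi\bbQ$ and,
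for each $j$, either $\nu_j<1/2$, or $\nu_j=1/2$ and $a_j<1$.
\end{corollary}

Does the threshold move when further lines are added? It need not, even if the
number of samples is doubled.

\begin{theorem}\label{thm:more}
Let $\Lambda$ consist of one square-root set of scale $a$, with any centre, on
each of several lines through a common point.
\begin{enumerate}
\item Suppose that there are three lines, with directions
$\theta_1<\theta_2<\theta_3$ such that $\pi/4<\theta_3-\theta_1<\pi/2$ and
$(\theta_2-\theta_1)/(\theta_3-\theta_1)\notin\bbQ$. Then $\Lambda$ does Gabor
phase retrieval if and only if $a<1$.
\item Suppose that there are four lines, with directions
$0,\pi/2,\theta,\theta+\pi/2$, where $\theta\notin\pi\bbQ$. Then $\Lambda$ does
Gabor phase retrieval if $a<1$, and does not if $a>1$.
\end{enumerate}
\end{theorem}

For three parallel lines whose distances have an irrational ratio,
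\cite[Theorem~3.2]{CLS} gives uniqueness when $a<1$. Its counterexamples at the
square-root scale require the centres to lie on a common perpendicular and two of
the squared distances to be integer multiples of $a^2$. The next theorem has no
condition of this kind.

\begin{theorem}\label{thm:parallel}
If $a>\sqrt{3/2}$, then no union of three square-root sets of scale $a$ on
parallel lines does Gabor phase retrieval.
\end{theorem}

For $a>\sqrt2$ this is elementary, since both transforms can be made to vanish at
all samples on one line. That construction is optimal when the other two lines
have scales below one (Proposition~\ref{prop:mixed}), so Theorem~\ref{thm:two}
does not carry over to parallel lines. We do not decide the range
$1\le a\le\sqrt{3/2}$ for three parallel lines, nor the value $a=1$ in
Theorem~\ref{thm:more}(2).

The square-root counterexamples of \cite{CLS} are built from explicit Gaussians.
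For the related Pauli problem, Lysen \cite{Lysen} obtains sharp thresholds by
dividing the samples between the zero sets of two functions. Our construction is
of a different kind. Reflection in a line turns equality of magnitudes into the
vanishing of an entire function at the samples. For $a\ge1$, the sampled values
of that function are controlled by its size in a proper double sector, or a
strip, around the line. We therefore need a pair of entire functions that is
nearly symmetric about each line \emph{in that zone only}. If no point can be
reflected indefinitely without leaving the zones, these partial symmetries can be
imposed simultaneously.

Section~\ref{sec:criterion} turns this observation into a nonuniqueness criterion
for any number of concurrent or parallel lines. Section~\ref{sec:lines} verifies
it in the cases above. Several tools are borrowed. Weighted integral solutions of
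the $\dbar$-equation go back to \cite{BA}, and the division step in
Section~\ref{subsec:proof} is the Koszul argument of \cite{Hormander}. Pairs of
lacunary series of prescribed size come from \cite{RU,AD}; here the exponents are
chosen so that the series are also nearly symmetric. Discarding finitely many
nodes to obtain a contraction is a device used for linear interpolation in
\cite{KNS}.

\section{Preliminaries}

We write $z=x+iy$ and $\jz=1+|z|$, and $\rmd A$ denotes area measure. Constants
$C$ may change from line to line.

\subsection{The Bargmann transform}

The map
\[
 f\longmapsto P_f(z)=2^{1/4}e^{\pi z^2/2}
   \int_\bbR f(s)e^{-\pi s^2-2\pi isz}\,\rmd s
\]
is unitary from $L^2(\bbR)$ onto the Fock space $F^2(\bbC)$ of entire functions
that are square integrable against $e^{-\pi|z|^2}\rmd A$. Moreover,
\[
 |V_\varphi f|=2^{-1/4}e^{-\pi|z|^2/2}|P_f|,\qquad
 |P_f(z)|\le\|f\|_2\,e^{\pi|z|^2/2};
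\]
see \cite[Chapter~3]{Groechenig}. Call $\Lambda\subset\bbC$ \emph{ambiguous} if
there are linearly independent entire functions $F_1,F_2$ with
\begin{equation}\label{eq:amb}
 |F_1|=|F_2|\ \text{ on }\Lambda,\qquad
 |F_1(z)|+|F_2(z)|\le Ce^{\pi|z|^2/2-|z|/2}\ \text{ on }\bbC .
\end{equation}
Then $F_k=P_{f_k}$, where $V_\varphi f_k$ decays exponentially. Hence $f_k$ is a
Schwartz function \cite[Theorem~11.2.5]{Groechenig}, and $\Lambda$ does not do
Gabor phase retrieval. The substitutions $F(e^{i\theta}z)$ and
$e^{\pi\bar z_0z}F(z-z_0)$ show that both ambiguity and Gabor phase retrieval are
invariant under rotations and translations of $\Lambda$.

\subsection{Reflections}

Let $r_j$ be the reflection in a line $\ell_j$, and put
$\sigma_jF=\overline{F\circ r_j}$. This involution preserves holomorphy, and it
acts componentwise on vectors. For $X=(U,V)$ and $X'=(U',V')$, write
\[
 [X,X']=UV'-VU',\qquad D_j(X)=[X,\sigma_jX].
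\]
If $X$ is entire, so is $D_j(X)$, and $\sigma_jD_j(X)=-D_j(X)$. On $\ell_j$ we
have $D_j(X)=2i\operatorname{Im}(U\overline V)$. Thus, for $z\in\ell_j$,
\begin{equation}\label{eq:real}
 |U(z)+iV(z)|=|U(z)-iV(z)|\quad\Longleftrightarrow\quad D_j(X)(z)=0 ;
\end{equation}
compare \cite[Lemma~3.8]{CLS}.

\subsection{Two uniqueness theorems}

The following results are used only for the positive assertions.

\begin{proposition}[{\cite[Theorem~3.3]{Jaming}}]\label{prop:jaming}
Two entire functions of finite order that have the same modulus on two lines
meeting at an angle outside $\pi\bbQ$ differ by a unimodular constant factor.
\end{proposition}

\begin{proposition}[{\cite[Chapter~IV, Theorem~8]{Levin};
see \cite[Lemma~3.7]{CLS}}]\label{prop:levin}
Let $D$ be entire with $|D(z)|\le Ce^{A|z|^2}$. Suppose that $D$ vanishes on a
strictly increasing positive sequence with $\lambda_n/\sqrt n\to a\in[0,\infty)$.
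If $Aa^2<\pi$, then $D\equiv0$.
\end{proposition}

Let $F,G\in F^2(\bbC)$, and apply Proposition~\ref{prop:levin} to
$F(z)\overline{F(\bar z)}-G(z)\overline{G(\bar z)}$ with $A=\pi$. After a rigid
motion we obtain, as in \cite{CLS},
\begin{equation}\label{eq:line}
 |F|=|G|\text{ on }z_0+e^{i\theta}a\bbZ^\nu
 \quad\Longrightarrow\quad |F|=|G|\text{ on }z_0+e^{i\theta}\bbR,
\end{equation}
provided that $\nu<1/2$, or $\nu=1/2$ and $a<1$.

\section{A nonuniqueness criterion}\label{sec:criterion}

Let $p_1,\ldots,p_J$ be points of $\bbR$ or of $\bbR/\pi\bbZ$, and let
$|\cdot|$ denote the distance to $0$. An \emph{$\alpha$-walk} is a finite or
infinite sequence $q_0,q_1,\ldots$, with labels $j_1,j_2,\ldots$, such that
\begin{equation}\label{eq:walk}
 j_{k+1}\ne j_k,\qquad q_k=2p_{j_k}-q_{k-1},\qquad |q_{k-1}-p_{j_k}|\le\alpha .
\end{equation}
Points may repeat. Walks are paths in a system of partial isometries in the sense
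of \cite{GLP}, but we need none of that theory. If there is no infinite
$\alpha$-walk, then the lengths of the $\alpha$-walks are bounded, by compactness
and a diagonal argument.

\begin{theorem}\label{thm:criterion}
Let $\Gamma_j$ be a square-root set of scale $a$ on the line $\ell_j$,
$1\le j\le J$. Assume one of the following, where $\alpha_1>0$.
\begin{itemize}
\item[(C)] $\ell_j=e^{ip_j}\bbR$ with $p_j\in\bbR/\pi\bbZ$, $a\ge1$, and
$\frac12\arcsin a^{-2}<\alpha_1<\pi/2$.
\item[(P)] $\ell_j=ip_j+\bbR$ with $p_j\in[-b,b]$, and $a^2>1+b/\alpha_1$.
\end{itemize}
If there is no infinite $\alpha_1$-walk, then $\bigcup_j\Gamma_j$ is ambiguous.

In case {\rm(C)} with $J\ge2$, suppose that there is no infinite
$\alpha_1$-walk even when the inequality in \eqref{eq:walk} is waived for the
label $1$. Then $\ell_1\cup\bigcup_{j\ge2}\Gamma_j$ is ambiguous.
\end{theorem}

We refer to the last situation as (C$^*$), and in it we rotate so that
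$\ell_1=\bbR$. The rest of this section proves the theorem.

\subsection{Weights and zones}

In case (C), put $\alpha_0=\frac12\arcsin a^{-2}$ and
\begin{gather*}
 \varrho=|z|,\qquad p=\arg z\bmod\pi,\qquad \kappa=\jz^{-1},\qquad
 \Omega=\{\varrho\ge1\},\\
 w=w_0=e^{\pi|z|^2/2-|z|},\qquad\Theta=1 .
\end{gather*}

In case (P), choose $\alpha_0<\alpha_1$ and $y_*$ with
$b+\alpha_1<y_*<a^2\alpha_0$. Put $c=\pi/(a^2\alpha_0)$, so that $cy_*<\pi$, and
choose $\eta>0$ with $cy_*+2\eta<\pi$. Let $\Phi$ be the even $C^1$ function that
equals $cy^2/2$ on $[-y_*,y_*]$ and is affine on $[y_*,\infty)$. Put
\begin{gather*}
 \varrho=|x|,\qquad p=y,\qquad\kappa=1,\qquad
 \Omega=\{\varrho\ge1,\ |y|\le b+\alpha_1\},\\
 w=e^{|x|\Phi(y)+\eta|z|^2},\qquad w_0=e^{c|x|^3/6+2\eta x^2},\qquad
 \Theta=e^{-c(\sgn x)z^3/6-\eta z^2}.
\end{gather*}

The following facts hold in both cases. The function $\Theta$ is holomorphic and
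zero-free on $\{\varrho>0\}$, and on $\Omega$ we have $w=|\Theta|w_0$ and
$\varrho\asymp\jz$. The functions $\varrho,\kappa,w_0$ are invariant under each
$r_j$, while $p\circ r_j=2p_j-p$. Finally,
\begin{equation}\label{eq:w}
 w\le Ce^{\pi|z|^2/2-|z|},\qquad|\nabla\log w|\le C\jz\quad\text{a.e. on }\bbC.
\end{equation}
In case (P), the first bound follows from $|x|\Phi(y)\le cy_*|z|^2/2$.

For $0<\alpha\le\alpha_1$ and $\rho\ge1$, define the $r_j$-invariant \emph{zone}
\[
 Z_j(\alpha,\rho)=\{\varrho\ge\rho,\ |p-p_j|\le\alpha\}\subset\Omega .
\]
For $\alpha<\alpha'\le\alpha_1$, an \emph{$(\alpha,\alpha',\rho)$-cutoff} is a
smooth $r_j$-invariant function $\chi_j:\bbC\to[0,1]$ that equals $1$ on
$Z_j(\alpha,\rho+1)$ and is supported in $Z_j(\alpha',\rho)$. We take it to be a
product of a function of $p$ and a function of $\varrho$, so that
$|\nabla\chi_j|\le C$ uniformly in $\rho$, and $|\nabla\chi_j|\le C_\rho\kappa$.
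In case (C$^*$) we put instead $Z_1(\alpha,\rho)=\{\varrho\ge\rho\}$ and
$\chi_1\equiv1$.

\subsection{Two linear equations}

We first solve the $\dbar$-equation with a gain in decay.

\begin{lemma}\label{lem:dbar}
There is a linear operator $K$ with the following property for every $m\ge0$. If
$f$ is smooth, supported in $\Omega$, and $|f|\le\kappa\jz^{-m}w$, then
\[
 \dbar Kf=f,\qquad|Kf|\le C_m\jz^{-m-1/4}w\quad\text{on }\bbC .
\]
In case {\rm(C$^*$)}, $K$ commutes with $\sigma_1$.
\end{lemma}

\begin{proof}
We take
\[
 Kf(z)=\frac1\pi\int\frac{k(z,\zeta)f(\zeta)}{z-\zeta}\,\rmd A(\zeta),
\]
where $k$ is entire in $z$ and $k(\zeta,\zeta)=1$. The estimates below give
locally uniform convergence, and then $\dbar Kf=f$.

In case (C), let $k=e^{\pi(z-\zeta)\bar\zeta}$. Then
$|k|\,w(\zeta)\le w(z)e^{-\pi|z-\zeta|^2/2+|z-\zeta|}$. Since
$\jz\le\langle\zeta\rangle\langle z-\zeta\rangle$, we get
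$|Kf|\le C_m\jz^{-m-1}w$. The last assertion follows from
$\overline{k(\bar z,\bar\zeta)}=k(z,\zeta)$.

In case (P), write $\zeta=\xi+is\in\Omega$. Let $\Phi_s(y)=csy-cs^2/2$ be the
tangent to $\Phi$ at $s$. The function $e_s(z)=\exp(-icsz^2/2-cs^2z/2)$ satisfies
$\log|e_s(z)|=x\Phi_s(y)$. Put
\[
 k(z,\zeta)=\big(e_s(z)/e_s(\zeta)\big)^{\sgn\xi}\,e^{2\eta(z-\zeta)\bar\zeta}.
\]
Then
\[
 \log\frac{|k(z,\zeta)|w(\zeta)}{w(z)}
 =-\eta|z-\zeta|^2-|x|\Phi(y)+(\sgn\xi)\,x\,\Phi_s(y).
\]
Let $y^\flat$ be the point of $[-y_*,y_*]$ nearest to $y$. By convexity,
$\Phi(y)-\Phi_s(y)\ge c(y^\flat-s)^2/2$, which we use when $x\xi\ge0$. When
$x\xi<0$, we use $-\Phi_s=\Phi_{-s}+cs^2\le\Phi+cy_*^2$ and $|x|\le|z-\zeta|$. In
both cases,
\begin{equation}\label{eq:kernel}
 |k(z,\zeta)|\,w(\zeta)\le Cw(z)
 \exp\Big(-\frac\eta2|z-\zeta|^2-\frac c2|x|(y^\flat-s)^2\Big).
\end{equation}
Since $s$ is bounded,
$\langle\zeta\rangle^{-m}e^{-\eta|z-\zeta|^2/4}\le C_m\jz^{-m}\langle y\rangle^{-1}$.
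Also $|z-\zeta|\ge|x-\xi|^{1/2}|y^\flat-s|^{1/2}$. The remaining integral in
$\xi$ is bounded, and the one in $s$ is at most
\[
 \int_{-2y_*}^{2y_*}|u|^{-1/2}e^{-c|x|u^2/2}\,\rmd u\le C\langle x\rangle^{-1/4}.
\]
As $\jz\le\langle x\rangle\langle y\rangle$, the estimate follows.
\end{proof}

The hypothesis on walks is used only in the next lemma.

\begin{lemma}\label{lem:split}
Fix $\alpha<\alpha'\le\alpha_1$ and $\rho\ge1$. Let $g_1,\ldots,g_J$ be
holomorphic on $\{\varrho>0\}$, and suppose that $\sigma_jg_j=-g_j$ and that
$|g_j|\le M(\varrho)$ on $Z_j(\alpha',\rho)$ for some function $M$. Then there is
a smooth function $h$, real-linear in $(g_j)$ and supported in
$\bigcup_jZ_j(\alpha',\rho)$, such that
\[
 h-\sigma_jh=g_j\ \text{ on }Z_j(\alpha,\rho+1),\qquad
 |h|\le CM(\varrho),\qquad|\dbar h|\le C\kappa M(\varrho).
\]
In case {\rm(C$^*$)} we assume $g_1=0$, and then $h=\sigma_1h$ on $\bbC$.
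\end{lemma}

\begin{proof}
Let $\chi_j$ be $(\alpha,\alpha',\rho)$-cutoffs. Let $I$ run over the finite
words in $1,\ldots,J$ with no two equal adjacent letters. Put $\chi_\emptyset=1$
and $G_\emptyset=0$. If $I$ does not begin with $j$, put
\[
 \chi_{jI}=\chi_j\,\sigma_j\chi_I,\qquad G_{jI}=g_j+\sigma_jG_I .
\]
Each $G_I$ is holomorphic on $\{\varrho>0\}$. If $z\in\supp\chi_I$ and
$\varrho(z)>0$, then $p(z)$ starts an $\alpha_1$-walk with labels $I$, and
$|G_I(z)|\le|I|\,M(\varrho(z))$. Hence only finitely many $\chi_I$ are not
identically zero. Define
\[
 h=\sum_I\chi_IG_I\Big/\sum_I\chi_I .
\]
The denominator is at least $1$, and $|\nabla\chi_I|\le C\kappa$. This gives the
two bounds, and the assertion on the support is clear.

Fix $j$. The pairs $\{I,jI\}$, where $I$ does not begin with $j$, partition the
set of words. Let $I'$ denote the partner of a word $I$. On the set where
$\chi_j=1$ we have
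\[
 \chi_{I'}=\sigma_j\chi_I,\qquad G_{I'}=g_j+\sigma_jG_I
\]
for every $I$; for words beginning with $j$ this uses $\sigma_jg_j=-g_j$. Summing
over $I$ gives $h=g_j+\sigma_jh$ on that set.
\end{proof}

\subsection{An approximate solution}

\begin{lemma}\label{lem:lacunary}
There is a holomorphic map $\Pi:\{\varrho>0\}\to\bbC^2$ with $|\Pi|\le Cw_0$ for
$\varrho\ge1$ and such that, as $\varrho\to\infty$,
\[
 |\Pi|\asymp w_0,\qquad|\Pi-\sigma_j\Pi|=o(w_0)\quad(1\le j\le J).
\]
The ratio of the moduli of its two components is at least $3/2$ on some level
sets $\{\varrho=\varrho_k\}$ with $\varrho_k\to\infty$, and at most $2/3$ on
another such sequence. In case {\rm(C)}, $\Pi$ is entire and has real Taylor
coefficients.
\end{lemma}

\begin{proof}
Let $\psi(x)=\frac\pi2e^{2x}-e^x$ in case (C), and $\psi(x)=cx^3/6+2\eta x^2$ in
case (P). For large $x$, the function $\psi''$ increases to infinity and
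$\psi'''=o((\psi'')^{3/2})$. Let $\tau$ be a primitive of $\sqrt{\psi''}$.

For each $\varepsilon>0$, the integers $n$ with
$\max_j|e^{2inp_j}-1|<\varepsilon$ have bounded gaps, since they are return times
of a rotation on a torus. Moreover, $\rmd\psi'/\rmd\tau=\sqrt{\psi''}\to\infty$.
Letting $\varepsilon$ tend to zero slowly, we find an increasing sequence $(x_k)$
such that
\[
 \tau(x_k)=2k+o(1),\qquad n_k:=\psi'(x_k)\in\mathbb N,\qquad e^{2in_kp_j}\to1
 \quad(1\le j\le J).
\]
Put $d_k(x)=\psi(x)-\psi(x_k)-n_k(x-x_k)$. Since
$\rmd\log\psi''/\rmd\tau\to0$, Taylor's formula gives $d_k(x_{k\pm1})\to2$. We
keep only the indices $k\ge k_0$, where $k_0$ is so large that
$\log6\le d_k(x_{k\pm1})\le3$ for all of them. Let $\mathbf e_k=(1,0)$ for even
$k$ and $\mathbf e_k=(0,1)$ for odd $k$, and set
\[
 E(z)=\sum_{k\ge k_0}\mathbf e_k\,e^{\psi(x_k)+n_k(z-x_k)} .
\]
For large $x$, the $k$th term has modulus $e^{\psi(x)-d_k(x)}$.

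The function $d_{k+1}-d_k$ is affine and decreasing. It is at least $\log6$ for
$x\le x_k$, and at most $-\log6$ for $x\ge x_{k+1}$. Hence, for
$x\in[x_k,x_{k+1}]$, the terms decrease by a factor of at least $6$ at each step
away from the indices $k,k+1$. In particular, $E$ is entire. The larger of the
terms $k,k+1$ has modulus $A\in[e^{\psi(x)-3},e^{\psi(x)}]$, and the moduli of
all terms other than these two add up to at most $2A/5$. Thus
$|E(z)|\asymp e^{\psi(x)}$ for large $x$. At $x=x_k$, the $k$th term has modulus
$e^{\psi(x)}$, and all others together contribute at most $2e^{\psi(x)}/5$. This
gives the assertion about the ratio.

Take $\Pi(z)=E(\log z)$ in case (C), and $\Pi(z)=E((\sgn x)z)$ in case (P). Then
$\sigma_j$ multiplies the $k$th term by $e^{\pm2in_kp_j}$. These factors tend to
$1$, so the geometric decay gives $|\Pi-\sigma_j\Pi|=o(w_0)$.
\end{proof}

For an entire map $X:\bbC\to\bbC^2$, put
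$\Delta_j(X)=X/\Theta-\sigma_j(X/\Theta)$ on $\{\varrho>0\}$.

\begin{lemma}\label{lem:approx}
Let $0<\alpha<\alpha_1$. There is an entire map $X_0:\bbC\to\bbC^2$ with
$|X_0|\le Cw$ on $\bbC$ such that, on each $Z_j(\alpha,1)$,
\[
 X_0=\Theta\Pi+o(w)\ \text{ as }z\to\infty,\qquad
 |\Delta_j(X_0)|\le C\jz^{-5}w_0 .
\]
In case {\rm(C$^*$)}, $\sigma_1X_0=X_0$.
\end{lemma}

\begin{proof}
Choose $\alpha_1>\alpha^{(0)}>\alpha^{(1)}>\dots>\alpha^{(20)}=\alpha$. In case
(C), let $X^{(0)}=\Pi$. In case (P), take $(\alpha^{(0)},\alpha_1,1)$-cutoffs
$\chi_j$, put $\chi=1-\prod_j(1-\chi_j)$, and let
\[
 X^{(0)}=\chi\Theta\Pi-K(\Theta\Pi\,\dbar\chi).
\]
By Lemmas~\ref{lem:dbar} and~\ref{lem:lacunary}, $X^{(0)}$ is entire and $O(w)$.
On $Z_j(\alpha^{(0)},1)$ it satisfies $X^{(0)}=\Theta\Pi+o(w)$ and
$\Delta_j(X^{(0)})=o(w_0)$.

Suppose that $X^{(n)}$ is entire and that, on $Z_j(\alpha^{(n)},1)$, the error
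$\Delta_j(X^{(n)})$ is both $o(w_0)$ and $O(\varrho^{-n/4}w_0)$. Apply
Lemma~\ref{lem:split} to each component of these errors, with the parameters
$(\alpha^{(n+1)},\alpha^{(n)},1)$, and call the resulting vector $h$. Then
\[
 X^{(n+1)}=X^{(n)}-\Theta h+K(\Theta\,\dbar h)
\]
is entire, and $X^{(n+1)}-X^{(n)}=o(w)$ on $\bbC$. On $Z_j(\alpha^{(n+1)},2)$,
the term $\Theta h$ cancels the old error. Only the last term contributes to the
new one, which is therefore $O(\varrho^{-(n+1)/4}w_0)$ by Lemma~\ref{lem:dbar}.
The part of the zone where $1\le\varrho\le2$ is compact. Take $X_0=X^{(20)}$.

In case (C$^*$), each step preserves the identity $\sigma_1X^{(n)}=X^{(n)}$,
because $h=\sigma_1h$ and both $\dbar$ and $K$ commute with $\sigma_1$.
\end{proof}

\subsection{Restriction to the samples}

Put $W_j=w\cdot(w\circ r_j)$. For an entire function $g$, let
\[
 \|g\|_j=\sup_\bbC\frac{\jz^4|g|}{W_j}.
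\]
The entire functions with $\sigma_jg=-g$ and $\|g\|_j<\infty$ form a real Banach
space $B_j$. Fix a zone $Z_j=Z_j(\alpha,\rho_1)$ with
$\alpha_0<\alpha<\alpha_1$. Let $\mathcal E_j$ be the real normed space of entire
functions with $\sigma_jg=-g$ and
\[
 \|g\|_{\mathcal E_j}=\sup_{Z_j}\frac{\jz^{17/4}|g|}{W_j}<\infty .
\]
This norm involves only the zone. The next lemma is where the scale $a$ enters.
In case (C$^*$) it is stated for $j\ge2$.

\begin{lemma}\label{lem:trace}
For every $\varepsilon>0$ there are a finite set $\Xi_j\subset\Gamma_j$ and a
real-linear operator $T_j:\mathcal E_j\to B_j$ of norm at most $\varepsilon$ such
that $T_jg=g$ on $\Gamma_j\setminus\Xi_j$ for all $g\in\mathcal E_j$.
\end{lemma}

\begin{proof}
Fix $\alpha''\in(\alpha_0,\alpha)$, and let $\chi$ be an
$(\alpha'',\alpha,\rho)$-cutoff with $\rho\ge\rho_1$. Below we choose a kernel
$k_j$, entire in $z$, with $k_j(\zeta,\zeta)=1$ and
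\begin{equation}\label{eq:kj}
 |k_j(z,\zeta)|\,W_j(\zeta)\le CW_j(z)e^{-\delta|z-\zeta|^2},
 \qquad z\in\bbC,\ \zeta\in Z_j,
\end{equation}
where $C,\delta>0$ do not depend on $\rho$. For $\|g\|_{\mathcal E_j}\le1$, put
\[
 v_g(z)=\frac1\pi\int\frac{k_j(z,\zeta)g(\zeta)\dbar\chi(\zeta)}{z-\zeta}
 \,\rmd A(\zeta).
\]
Then $\chi g-v_g$ is entire. Since $|g|\le\rho^{-1/4}\jz^{-4}W_j$ on $\supp\chi$,
\eqref{eq:kj} gives $\|\chi g-v_g\|_j\le C\rho^{-1/4}$.

For all but finitely many $\lambda\in\Gamma_j$, we shall also find entire
functions $L_\lambda$ that equal $1$ at $\lambda$, vanish at the other such
points, and satisfy, for each fixed $\rho$,
\begin{equation}\label{eq:sum}
 \sum_\lambda\|L_\lambda\|_j\sup_{\|g\|_{\mathcal E_j}\le1}|v_g(\lambda)|<\infty .
\end{equation}
This proves the lemma. Indeed, choose first $\rho$ and then a finite set $\Xi_j$
so large that $\chi=1$ on $\Gamma_j\setminus\Xi_j$ and that
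\[
 \tilde g=\chi g-v_g+\sum_{\lambda\in\Gamma_j\setminus\Xi_j}v_g(\lambda)L_\lambda
\]
has norm as small as we wish, uniformly in $g$. Then $\tilde g=g$ on
$\Gamma_j\setminus\Xi_j$. As $g$ is purely imaginary on $\ell_j$, we may take
$T_jg=(\tilde g-\sigma_j\tilde g)/2$.

\smallskip
\textit{Case} (C). Rotate so that $\ell_j=\bbR$ and $\Gamma_j=x_0+a\bbZ^{1/2}$.
Here $W_j=e^{\pi|z|^2-2|z|}$. Choose $\beta_0\in(0,\pi)$ so close to $\pi$ that
\[
 \mu_0:=\max\{\pi-(\pi+\beta_0)\sin^2\alpha'',\,-\beta_0/2\}<\pi\cos2\alpha_0 .
\]
This is possible because $\cos2\alpha''<\cos2\alpha_0$ and $\cos2\alpha_0\ge0$.
Put
\[
 k_j(z,\zeta)=e^{2\pi(z-\zeta)\bar\zeta+\beta(\zeta)(z-\zeta)^2},\qquad
 \beta(\zeta)=\begin{cases}-\beta_0,&|\zeta|\le\rho+1,\\
 \beta_0\bar\zeta/\zeta,&|\zeta|>\rho+1.\end{cases}
\]
Then
\begin{equation}\label{eq:squeeze}
 \log|k_j(z,\zeta)|+\pi|\zeta|^2
 =\pi|z|^2-\pi|z-\zeta|^2+\operatorname{Re}\big(\beta(\zeta)(z-\zeta)^2\big),
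\end{equation}
which gives \eqref{eq:kj}.

Let $z=x$ be real. If $\zeta=re^{i\phi}\in\supp\dbar\chi$ and $r>\rho+1$, then
$\sin^2\phi\ge\sin^2\alpha''$, and \eqref{eq:squeeze} equals
\[
 \pi x^2-(\pi+\beta_0)x^2\sin^2\phi-(\pi-\beta_0)(x\cos\phi-r)^2\le\mu_0x^2 .
\]
If $|\zeta|\le\rho+1$, then $|k_j(x,\zeta)|\le C_\rho e^{-\beta_0x^2/2}$. The
factor $e^{-2|\zeta|}$ in $W_j$ makes the integral converge, and we obtain
\begin{equation}\label{eq:vC}
 |v_g(x)|\le C_\rho e^{\mu_0x^2},\qquad x\in\bbR .
\end{equation}

If $a=1$, then $\mu_0<0$, and we put
\[
 \mu=0,\qquad S_0(z)=\frac{\sin\pi z^2}{\sinh\pi z}.
\]
This function is entire. For $|x|\ge1$ we have
\[
 |S_0(z)|\le Ce^{2\pi|xy|-\pi|x|}=Ce^{\pi|z|^2-\pi(|x|-|y|)^2-\pi|x|},
\]
and $|z|\le\sqrt2\,|x|+\big||x|-|y|\big|$. For $|x|\le1$, the maximum principle
on the rectangles $|x|\le1$, $|y-n|\le1/2$ gives $|S_0|\le Ce^{2\pi|y|}$. Hence
\begin{equation}\label{eq:S}
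 |S_0(z)|\le Ce^{\pi|z|^2-\pi|z|/\sqrt2},\qquad z\in\bbC .
\end{equation}
If $a>1$, choose $\mu$ with $\max\{\mu_0,0\}<\mu<\pi\cos2\alpha_0$, and put
$S_0(z)=e^{\mu z^2}\sin(\pi z^2/a^2)$. Its type is at most
$(\mu^2+\pi^2\sin^22\alpha_0)^{1/2}<\pi$, so \eqref{eq:S} holds again.

In both cases, $S(z)=e^{2\pi x_0z}S_0(z-x_0)$ also satisfies \eqref{eq:S}. Since
$\pi/\sqrt2>2$, we have $\|S\|_j<\infty$. For large $\lambda\in\Gamma_j$,
$S(\lambda)=0$ and $|S'(\lambda)|\ge e^{\mu\lambda^2-C|\lambda|}$. Put
\[
 L_\lambda(z)=\frac{S(z)}{S'(\lambda)(z-\lambda)} .
\]
The maximum principle on $|z-\lambda|\le1$ gives
$\|L_\lambda\|_j\le e^{-\mu\lambda^2+C|\lambda|}$. As $\mu_0<\mu$,
\eqref{eq:sum} follows from \eqref{eq:vC}.

\smallskip
\textit{Case} (P). Take $k_j(z,\zeta)=k(z,\zeta)\overline{k(r_jz,r_j\zeta)}$,
with $k$ from Lemma~\ref{lem:dbar}. Then \eqref{eq:kernel} gives \eqref{eq:kj}.
Now translate the variables so that $\ell_j=\bbR$ and
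$\Gamma_j=x_0+a\bbZ^{1/2}$, leaving $p_j$ its original value. For real $x$,
\eqref{eq:kernel} gives
\[
 |k_j(x,\zeta)|\,W_j(\zeta)\le CW_j(x)\,
 e^{-\eta|x-\zeta|^2-c|x|(\operatorname{Im}\zeta)^2}.
\]
Outside a compact set, $|\operatorname{Im}\zeta|\ge\alpha''$ on $\supp\dbar\chi$.
On the compact part we use the Gaussian factor. Therefore
\begin{equation}\label{eq:vP}
 |v_g(x)|\le C_\rho W_j(x)e^{-c(\alpha'')^2|x|},\qquad x\in\bbR .
\end{equation}

In the new variables,
\[
 \log W_j(z)=|x|\big(\Phi(p_j+y)+\Phi(p_j-y)\big)+2\eta|z|^2+2\eta p_j^2 .
\]
The tangents to $\Phi$ at $p_j\pm\alpha_0$ give
\[
 \Phi(p_j+y)+\Phi(p_j-y)\ge c(p_j^2-\alpha_0^2)+2c\alpha_0|y| .
\]
Let $S(z)=\sin(\pi(z-x_0)^2/a^2)$. Since $c\alpha_0=\pi/a^2$, we have
$\log|S(z)|\le2c\alpha_0|xy|+C|y|$. For large positive $\lambda\in\Gamma_j$, put
\[
 S_\lambda(z)=S(z)\,e^{(c(p_j^2-\alpha_0^2)+4\eta\lambda)(z-\lambda)},\qquad
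 L_\lambda(z)=\frac{S_\lambda(z)}{S'(\lambda)(z-\lambda)} .
\]
We have $4\eta\lambda(x-\lambda)=2\eta(|z|^2-\lambda^2-|z-\lambda|^2)$. The
preceding inequalities therefore yield
\[
 \log|S_\lambda(z)|\le\log\frac{W_j(z)}{W_j(\lambda)}+c\alpha_0^2\lambda
 +C\big(|y|+\max\{-x,0\}\big)-2\eta|z-\lambda|^2 .
\]
The last two terms add up to at most $C-\eta|z-\lambda|^2$. Moreover,
$|S'(\lambda)|\ge1$, and by \eqref{eq:w} the weight $W_j$ varies by a bounded
factor on the disk $|z-\lambda|\le1/\lambda$. The maximum principle on that disk
gives
\[
 \|L_\lambda\|_j\le C|\lambda|^5e^{c\alpha_0^2|\lambda|}/W_j(\lambda).
\]
For negative $\lambda$, replace $z$ by $-z$. As $\alpha_0<\alpha''$,
\eqref{eq:sum} follows from \eqref{eq:vP}.
\end{proof}

\subsection{Proof of the criterion}\label{subsec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
Fix $\alpha_0<\alpha<\alpha'<\alpha_1$. Take $X_0=(U_0,V_0)$ from
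Lemma~\ref{lem:approx}, applied with $\alpha'$. Choose $\rho_0\ge1$ so that
$|X_0|\ge w/C$ on $\bigcup_jZ_j(\alpha',\rho_0)$, and use the zones
$Z_j=Z_j(\alpha,\rho_0+1)$ in Lemma~\ref{lem:trace}. Let $\mathcal B$ be the
closed unit ball of $\prod_jB_j$, with the maximum norm. In case (C$^*$) we omit
the factor $B_1$ and put $g_1=0$. All estimates below are uniform in
$\mathbf g=(g_j)\in\mathcal B$.

\smallskip
\textit{Step 1.} We attach an entire map $X$ to each $\mathbf g\in\mathcal B$.
Put $\Theta_j=\Theta\,\sigma_j\Theta$. Then $\sigma_j\Theta_j=\Theta_j$, and
$W_j=|\Theta_j|w_0^2$ on $Z_j(\alpha',\rho_0)$. Apply Lemma~\ref{lem:split} to
the functions $g_j/\Theta_j$, with the parameters $(\alpha,\alpha',\rho_0)$. It
gives $h$ such that, with $H=\Theta^2h$,
\begin{equation}\label{eq:H}
 \Theta_j(h-\sigma_jh)=g_j\ \text{ on }Z_j,\qquad
 |H|\le C\jz^{-4}w^2,\qquad|\dbar H|\le C\kappa\jz^{-4}w^2 .
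\end{equation}

Near $\supp H$, define $N=(\overline{V_0},-\overline{U_0})/|X_0|^2$. Then
$[N,X_0]=1$, so $[\dbar N,X_0]=0$. Hence $\dbar N=\gamma X_0$ for a smooth scalar
function $\gamma$. By \eqref{eq:w} and Cauchy's estimate on disks of radius
$1/\jz$, we have $|X_0'|\le C\jz w$. It follows that
$|\gamma|\le C\jz w^{-2}$ on $\supp H$, and thus $|H\gamma|\le C\jz^{-3}$. Put
\[
 u(z)=\frac1\pi\int\frac{H(\zeta)\gamma(\zeta)}{z-\zeta}\,\rmd A(\zeta),\qquad
 Y=HN-K(N\,\dbar H),\qquad X=(1-u)X_0+Y .
\]
Then $\dbar Y=H\gamma X_0=\dbar(uX_0)$, so $X$ is entire. It is an affine
function of $\mathbf g$ over $\bbR$. Splitting the integral for $u$ at
$|z-\zeta|=|z|/2$, and using Lemma~\ref{lem:dbar}, we get on $\bbC$
\begin{equation}\label{eq:uY}
 |u|\le C\jz^{-1},\qquad|Y|\le C\jz^{-4}w,\qquad|Y-HN|\le C\jz^{-17/4}w .
\end{equation}

\smallskip
\textit{Step 2.} We show that $D_j(X)$ is close to $g_j$ on $Z_j$. By
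bilinearity,
\begin{align*}
 D_j(X)={}&(1-u)(1-\sigma_ju)D_j(X_0)+[Y,\sigma_jY]\\
 &+(1-\sigma_ju)[Y,\sigma_jX_0]+(1-u)[X_0,\sigma_jY].
\end{align*}
On $Z_j$, Lemma~\ref{lem:approx} gives
\[
 \sigma_jX_0=\frac{\sigma_j\Theta}{\Theta}X_0+O(\jz^{-5}\,w\circ r_j).
\]
Together with \eqref{eq:uY}, this shows that the first two terms are
$O(\jz^{-5}W_j)$ and that
\[
 [Y,\sigma_jX_0]=\Theta_jh+O(\jz^{-17/4}W_j).
\]
Moreover, $[X_0,\sigma_jY]=-\sigma_j[Y,\sigma_jX_0]$. The factors $u$ and
$\sigma_ju$ in the last two terms contribute $O(\jz^{-5}W_j)$. By \eqref{eq:H},
\[
 R_j(\mathbf g):=D_j(X)-g_j=O(\jz^{-17/4}W_j)\quad\text{on }Z_j .
\]
Thus $R_j$ is a bounded map from $\mathcal B$ into $\mathcal E_j$. It is a real
polynomial map of degree at most two. Its homogeneous parts are then bounded, and
by polarization it is Lipschitz on $\mathcal B$.

\smallskip
\textit{Step 3.} The maps $R_j$ do not depend on the $\varepsilon$ of
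Lemma~\ref{lem:trace}. For small $\varepsilon$, the map
$\mathbf g\mapsto(-T_jR_j(\mathbf g))_j$ is therefore a contraction of
$\mathcal B$ into itself. At its fixed point,
\[
 D_j(X)=R_j(\mathbf g)-T_jR_j(\mathbf g)=0\quad\text{on }\Gamma_j\setminus\Xi_j .
\]
In case (C$^*$), the functions $H$, $N$, $\gamma$, $u$ and $Y$ are all fixed by
$\sigma_1$. Hence $\sigma_1X=X$, and $D_1(X)\equiv0$.

Write $X=(U,V)$. By \eqref{eq:uY}, $|X|\le Cw$ on $\bbC$, and
$X=\Theta\Pi+o(w)$ on $Z_J$. By the assertion about the ratio in
Lemma~\ref{lem:lacunary}, $U$ and $V$ are linearly independent. Let $Q$ be a
nonzero polynomial vanishing on all the sets $\Xi_j$, and put
\[
 F_1=Q\,(U+iV),\qquad F_2=Q\,(U-iV).
\]
These functions are linearly independent. By \eqref{eq:real} and \eqref{eq:w},
they satisfy \eqref{eq:amb} on the required set.
\end{proof}

\section{Sampling on two, three or four lines}\label{sec:lines}

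It remains to exclude infinite walks. Throughout this section we use the fact
that every forward orbit of an irrational rotation of a circle is dense.

\subsection{Proof for two intersecting lines}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
We may assume that $\ell_1=\bbR$ and $\ell_2=e^{i\vartheta}\bbR$. If
$n\vartheta\in\pi\bbZ$ for some integer $n\ge1$, the functions $1\pm iz^n$ have
the same modulus on both lines.

Let $\vartheta\notin\pi\bbQ$, and take $p_1=0$, $p_2=\vartheta$ and
$\alpha_1=\pi/3$. In an infinite walk the labels alternate. The points at which
the label $2$ is applied then form an orbit of the rotation by $-2\vartheta$ on
$\bbR/\pi\bbZ$. They cannot all lie within $\pi/3$ of $\vartheta$. This argument
imposes no restriction at the label $1$, and
$\frac12\arcsin a^{-2}\le\pi/4<\alpha_1$. By the last part of
Theorem~\ref{thm:criterion}, $\ell_1\cup\Gamma$ is ambiguous.
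\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:two}]
Sufficiency follows from \eqref{eq:line} and Proposition~\ref{prop:jaming}. If
the angle belongs to $\pi\bbQ$, the functions $1\pm iz^n$ above give
nonuniqueness. If $\nu_j=1/2$ and $a_j\ge1$ for some $j$, apply
Theorem~\ref{thm:two}. Finally, suppose that $\nu_2>1/2$, say, and move the first
line to $\bbR$. A canonical product $G$ vanishing on $\Gamma_2$ has order
$1/\nu_2<2$. The functions $(z\pm i)G(z)$ belong to $F^2(\bbC)$, are linearly
independent, and have the same modulus on $\bbR\cup\Gamma_2$.
\end{proof}

\subsection{Proof for three parallel lines}

The constant $3/2$ comes from the following lemma.

\begin{lemma}\label{lem:three}
Let $p_1<p_2<p_3$ be real numbers, put $d=p_3-p_1$, and suppose that
$(p_2-p_1)/d\notin\bbQ$. If $\alpha<d$, there is no infinite $\alpha$-walk in
$\bbR$.
\end{lemma}

\begin{proof}
Assume that $p_2=0$, and suppose that there is an infinite $\alpha$-walk. It is
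bounded. A string of $2n$ labels alternating between $1$ and $3$ acts as a
translation by $\pm2nd$, so the label $2$ occurs infinitely often.

Let $q$ and $q'$ be the points reached just after two successive occurrences of
this label. Then $|q|,|q'|\le\alpha$, and a nonempty string alternating between
$1$ and $3$ takes $q$ to $-q'$. Its length cannot be even, because
$|q+q'|\le2\alpha<2d$. Hence it is odd. Since $2p_3\equiv2p_1\pmod{2d}$, we get
\[
 q'\equiv q-2p_1\pmod{2d}.
\]
These points thus form an orbit of an irrational rotation of $\bbR/2d\bbZ$ that
stays in the proper closed arc $[-\alpha,\alpha]$. This is impossible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:parallel}]
We may assume that the lines are $ip_j+\bbR$ with $p_1\le p_2\le p_3$. If all the
differences $p_j-p_1$ are integer multiples of some $s>0$, the functions
$1\pm ie^{\pi(z-ip_1)/s}$ have the same modulus on the three lines, as in
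\cite[Theorem~3.2]{CLS}.

Otherwise Lemma~\ref{lem:three} applies. Translate so that $p_3=-p_1=d/2$. Since
$a^2>3/2$, there is $\alpha_1<d$ with $a^2>1+d/(2\alpha_1)$. The result follows
from case (P) of Theorem~\ref{thm:criterion}, with $b=d/2$.
\end{proof}

The answer changes if the scales are allowed to differ.

\begin{proposition}\label{prop:mixed}
Let $\ell_j=ip_j+\bbR$, $j=1,2,3$, where $p_1\ne p_2$ and
$(p_3-p_1)/(p_2-p_1)\notin\bbQ$. Let $\Gamma_j$ be a square-root set of scale
$a_j$ on $\ell_j$, with $a_1,a_2<1$. Then $\Gamma_1\cup\Gamma_2\cup\Gamma_3$ does
Gabor phase retrieval if $a_3<\sqrt2$, and does not if $a_3>\sqrt2$.
\end{proposition}

\begin{proof}
Translate so that $\Gamma_3=a_3\bbZ^{1/2}$. If $a_3>\sqrt2$, use the functions
\[
 \big(1\pm ie^{\pi(z-ip_1)/(p_2-p_1)}\big)\sin(\pi z^2/a_3^2).
\]

Let $a_3<\sqrt2$, and suppose that $F,G\in F^2(\bbC)$ have the same sampled
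moduli. By \eqref{eq:line}, $|F|=|G|$ on $\ell_1\cup\ell_2$. If one of the two
functions is identically zero, so is the other. Otherwise $Q=F/G$ satisfies
$Q\,\sigma_jQ=1$ for $j=1,2$, and so has the period $2i(p_2-p_1)$. The same is
then true of
\[
 \Psi=Q\,\sigma_3Q-1=\frac{F\,\sigma_3F-G\,\sigma_3G}{G\,\sigma_3G}.
\]
If $\Psi\equiv0$, then $Q$ also has the period $2i(p_3-p_1)$. The two periods are
incommensurable, so $Q$ is a unimodular constant.

Suppose that $\Psi\not\equiv0$. By Jensen's formula, $\Psi$ has $O(r^2)$ zeros in
$|z|\le r$. By periodicity, it has only $O(r)$ zeros in $[-r,r]$. At each point
of $\Gamma_3$, either $\Psi$ or $G$ vanishes. Hence $G$ vanishes on an increasing
positive sequence with $\lambda_n/\sqrt n\to a_3$. Proposition~\ref{prop:levin},
with $A=\pi/2$, gives $G\equiv0$, a contradiction.
\end{proof}

\subsection{Proof for three or four concurrent lines}

\begin{proof}[Proof of Theorem~\ref{thm:more}]
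In both parts, two of the lines meet at an angle outside $\pi\bbQ$. So
Corollary~\ref{cor:two} gives uniqueness for $a<1$. For the negative assertions,
we move the common point to the origin and use case (C) of
Theorem~\ref{thm:criterion}.

(1) Put $d=\theta_3-\theta_1$, and choose $\alpha_1\in(\pi/4,d)$ with
$d+2\alpha_1<\pi$. The interval $[\theta_1-\alpha_1,\theta_3+\alpha_1]$ embeds in
$\bbR/\pi\bbZ$. Every $\alpha_1$-walk on this circle therefore lifts to an
$\alpha_1$-walk in $\bbR$, and is finite by Lemma~\ref{lem:three}. Hence
$\Lambda$ is ambiguous for all $a\ge1$.

(2) For $a>1$, choose $\alpha_1$ with $\frac12\arcsin a^{-2}<\alpha_1<\pi/4$. On
$\bbR/\pi\bbZ$, the reflections in $0$ and $\pi/2$ both equal $q\mapsto-q$, and
those in $\theta$ and $\theta+\pi/2$ both equal $q\mapsto2\theta-q$. The two arcs
of radius $\alpha_1$ belonging to one pair are disjoint, and each is preserved by
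its reflection. An infinite walk must therefore alternate between the two pairs.
The points at which it uses the first pair form an orbit of the rotation by
$2\theta$ that avoids a neighbourhood of $\pi/4$. This is impossible, so
$\Lambda$ is ambiguous.
\end{proof}

\end{document}
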